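# Delay Limits of Degraded Broadcast Channels: Arbitrary Deadlines for Two Users and Gaussian Streaming for K Users

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine which decoding times can be met on a degraded broadcast channel when the transmitter may use any code. We work in the limit of long messages, without feedback, with a fixed ordering of the users, and with all arrival and decoding times known in advance. For two users, we find the capacity region for any finite set of common and private messages, each with its own arrival time and its own deadline at each user. The channel is either Gaussian with an energy harvesting transmitter, or has finite alphabets. It is optimal to superpose hashed messages in the order of the weak user's deadlines. In the Gaussian case, convex programs give this region and, to any accuracy, the minimum total delay over a finite horizon. For any number of users who play one stored stream at different constant rates over a time-invariant Gaussian channel, we find the minimum harvesting rate by an explicit recursion. Finally, with an unrestricted number of users and a time-varying degraded channel, we show that the deadline problem contains index coding.**

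## I. Introduction

We consider a transmitter that must deliver time-sensitive data to users of different channel qualities, with energy that it harvests along the way. This is usually treated as a scheduling problem, in which the transmitter picks a point of the capacity region at each instant. This model has been used for completion time minimization [1], hard deadlines [2], and single-user delay minimization [3]. Fu, Arafa, Ulukus and Chen [4], see also [5], use it to minimize the total per-bit delay of two private messages on an energy harvesting broadcast channel.

The question behind [4] is how early the bits can be delivered by any code. Scheduling does not answer it when the users want some of the same data. A signal that only the strong user can decode now is still heard by the weak user, who may use it later. Each pair of a user and a decoding time then acts as a separate receiver. These receivers have overlapping demands, and they are not degraded, since the strong user at an early time and the weak user at a late time are incomparable.

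Reference [6] finds the possible decoding times of a single common message, and [7] does so for two private messages. Reference [8] defines the general *time-rate region* of a network and gives an inner bound, which it shows is not always tight. Reference [9] gives finite blocklength achievability bounds for two private messages with different arrival times and deadlines. Gaussian problems with only private messages can be viewed as parallel broadcast channels, whose capacity region is known [10]. Streaming to users with different requirements is studied for erasure models in [11], [12]. To our knowledge, the exact region was not known for multiple common messages with user-dependent deadlines.

In this paper, we prove three results. All are asymptotic in the message length, and assume no feedback, a fixed ordering of the users, and arrival and decoding times known in advance.

- **Two users, arbitrary traffic.** Theorem 1 gives the entire time-rate region, with arrival times, of Gaussian and finite-alphabet degraded channels. Corollary 1 then gives the minimum total delay over all codes, for a Gaussian channel with energy harvesting and a finite horizon.
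- **Any number of users, one stream.** Theorem 2 gives the minimum harvesting rate at which $K$ users of a time-invariant Gaussian channel can decode one stored stream in order, each at its own constant rate.
- **Many users, arbitrary traffic.** Theorem 3 shows that every index coding problem is a deadline problem on a time-varying finite-alphabet degraded channel. An extension of Theorem 1 to all numbers of users would therefore solve index coding.

Finally, we separate the classical ingredients from the new ones. We use superposition coding [13], Bergmans' entropy power argument [14], and incremental redundancy [15], [16]. The usual converse allows the two users to divide the same signal among the messages in different ways, which superposition cannot do. The main step for Theorem 1 is an exchange argument, in the spirit of earliest-deadline-first scheduling [17], showing that the two divisions can always be made equal. The main step for Theorem 2 is to average the converse over all time scales, since bounds at a single decoding time are not tight.

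## II. System Model

Logarithms are in base 2, and we ignore rounding to integers. Time is divided into $N$ epochs, and epoch $i$ has $n\ell_i$ channel uses, where $n\to\infty$. The channel is memoryless and has no feedback. Its law may change between epochs in a known way, but it is always degraded in the same order, with user 1 the strongest. Only the marginals matter, so we take $X\to Y_1\to Y_2\to\cdots$ to be a Markov chain.

The channel either has finite alphabets and no input constraint, or is Gaussian:
$$Y_k=X+Z_k,\qquad Z_k\sim\mathcal N(0,\sigma_k^2),\qquad 0<\sigma_1^2\le\sigma_2^2\le\cdots$$
In the Gaussian case, energy $nE_i$ arrives at the start of epoch $i$. The average powers $P_i$ of every codeword in the epochs must lie in
$$\mathcal P=\Big\{P\ge0:\ \sum_{i\le j}\ell_iP_i\le\sum_{i\le j}E_i\ \text{ for all } j\Big\}.$$
We use only that $\mathcal P$ is compact, convex, and closed under lowering powers. Thus, a fixed power limit in each epoch is also covered.

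The messages $W_1,\dots,W_M$ are independent and uniform, and $W_m$ has $nB_m+o(n)$ bits. It reaches the encoder at the start of epoch $a(m)$. User $k$ must decode it by the end of epoch $d_k(m)\ge a(m)$, with $d_k(m)=\infty$ if user $k$ does not want it. Each message is wanted by some user. The epochs $a(m),\dots,d_k(m)$ form the *window* of $m$ at user $k$.

The vector $B$ is *achievable* if a sequence of codes meets all the deadlines with vanishing error probability. The set of achievable vectors is closed, and we may take the encoders to be deterministic.

We record three standard facts. If $(U,U')\to X\to Y$, then
$$I(X;Y|U)-I(X;Y|U,U')=I(U';Y|U)\ge0.\tag{1}$$
Next, let $j<k$ and let $S$ be a function of the messages. By (1) and degradedness,
$$I(X_t;Y_{kt}|Y_k^{t-1},S)\ge I(X_t;Y_{kt}|Y_j^{t-1},S).\tag{2}$$
Finally, for the Gaussian channel and $j<k$, define
$$\psi_k(z)=\tfrac12\log\Big(1+\frac z{\sigma_k^2}\Big),\qquad \phi_{jk}(y)=\psi_k\big(\psi_j^{-1}(y)\big)=\tfrac12\log\Big(1+\frac{\sigma_j^2}{\sigma_k^2}(4^y-1)\Big).$$
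The function $\phi_{jk}$ is convex, and its slope lies in $(0,1]$. If $X$ has finite power and $U\to X\to(Y_j,Y_k)$, then the conditional entropy power inequality [14] gives
$$I(X;Y_k|U)\ge\phi_{jk}\big(I(X;Y_j|U)\big).\tag{3}$$
We write $\psi_k^{(i)}$ and $\phi^{(i)}$ for $\psi_k$ and $\phi_{12}$ in epoch $i$.

## III. Two Users with Arbitrary Deadlines

User 1 can simulate user 2, so we may replace $d_1(m)$ by $\min\{d_1(m),d_2(m)\}$. We then number the messages by the weak user's deadlines, breaking ties arbitrarily. Thus,
$$d_1(m)\le d_2(m),\qquad d_2(1)\le d_2(2)\le\dots\le d_2(M).$$

A *profile* is a pair of nonnegative arrays $y_{im},v_{im}$, with $1\le i\le N$ and $0\le m\le M$, both nonincreasing in $m$. We call $\ell_i(y_{i,m-1}-y_{im})$ the *strong share* of message $m$ in epoch $i$, and $\ell_i(v_{i,m-1}-v_{im})$ its *weak share*. We study the conditions
$$\sum_{i=a(m)}^{d_1(m)}\ell_i(y_{i,m-1}-y_{im})\ge B_m\qquad\text{for all } m,\tag{4}$$
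$$\sum_{i=a(m)}^{d_2(m)}\ell_i(v_{i,m-1}-v_{im})\ge B_m\qquad\text{whenever } d_2(m)<\infty,\tag{5}$$
$$v_{im}\ge\phi^{(i)}(y_{im})\qquad\text{for all } i,m.\tag{6}$$

### A. An Outer Bound

**Lemma 1** *Consider a sequence of codes achieving $B$. In epoch $i$, let $(X,Y_1,Y_2)$ be the input and outputs at a uniformly chosen instant. For each $n$, there is a profile satisfying (4) and (5), with $B_m-o(1)$ in place of $B_m$, such that*
$$y_{im}=I(X;Y_1|U_{im}),\qquad v_{im}\ge I(X;Y_2|U_{im}),\qquad v_{i0}=I(X;Y_2).$$
*Here $U_{i0}$ is constant, $U_{i,m-1}$ is a function of $U_{im}$, $X$ is a function of $U_{iM}$, and $U_{iM}\to X\to(Y_1,Y_2)$.*

**Proof:** Let $f_k(t,m)=I(X_t;Y_{kt}|Y_k^{t-1},W_1,\dots,W_m)$. By Fano's inequality, the chain rule and (1),
$$nB_m-o(n)\le\sum_tI(W_m;Y_{kt}|Y_k^{t-1},W_1,\dots,W_{m-1})=\sum_t\big[f_k(t,m-1)-f_k(t,m)\big],$$
where $t$ runs to the end of epoch $d_k(m)$. The terms before epoch $a(m)$ vanish, since $W_m$ is independent of the other messages and those outputs jointly.

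For $m\ge1$, let $y_{im}$ and $v_{im}$ be the averages of $f_1(t,m)$ and $f_2(t,m)$ over epoch $i$. Set $y_{i0}=I(X;Y_1)$ and $v_{i0}=I(X;Y_2)$. By (1), these are at least the averages of $f_1(t,0)$ and $f_2(t,0)$. This gives (4) and (5).

Let $Q$ be the chosen instant, and put $U_{im}=(Q,Y_1^{Q-1},W_1,\dots,W_m)$ for $m\ge1$. The formula for $y_{im}$ is immediate, and the bound on $v_{im}$ follows from (2). ■

### B. Aligning the Two Users

A Gaussian superposition code has equality in (6). The next lemma shows that nothing is gained by strict inequality.

**Lemma 2** *Let each $\phi^{(i)}$ be any nonnegative, nondecreasing, 1-Lipschitz function on $[0,y_{i0}]$. Suppose that a profile satisfies (4)–(6), with equality in (6) for $m=0$. Then a profile with the same $y_{i0}$ satisfies (4) and (5), with equality in (6) for all $m$.*

**Proof:** Suppose that (6) is an equality in columns $0,\dots,m-1$. We obtain equality in column $m$, while preserving (4)–(6) and the earlier columns.

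If $d_2(m)=\infty$, then user 2 wants none of the messages $m'\ge m$. We set $v_{im'}=\phi^{(i)}(y_{im'})$ for all of them, and are done. Assume now that $d_2(m)<\infty$.

*Choosing the new column.* By (5), (6), and equality in column $m-1$,
$$\sum_{i=a(m)}^{d_2(m)}\ell_i\big[\phi^{(i)}(y_{i,m-1})-\phi^{(i)}(y_{im})\big]\ge B_m.$$
We cut this sum off when it reaches $B_m$. By continuity, there are an epoch $s\in[a(m),d_2(m)]$ and numbers
$$\hat y_i=y_{im}\quad(a(m)\le i<s),\qquad \hat y_s\in[y_{sm},y_{s,m-1}],\qquad \hat y_i=y_{i,m-1}\quad(\text{all other } i),$$
such that, with $\hat v_i=\phi^{(i)}(\hat y_i)$,
$$\sum_{i=a(m)}^{s}\ell_i(v_{i,m-1}-\hat v_i)=B_m.\tag{7}$$
We take $(\hat y_i,\hat v_i)$ as the new column $m$. By (7), message $m$ satisfies (5).

*The strong user.* If $s>d_1(m)$, then the strong shares of message $m$ are unchanged in its window. If $s\le d_1(m)$, then (7) and the Lipschitz property give (4). Since $\hat y_i\ge y_{im}$, no later message loses any strong share.

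*The later messages at the weak user.* Let $\delta_i=\ell_i(\hat v_i-v_{im})$, where $v_{im}$ is the old value. We have $\delta_i\le0$ for $a(m)\le i<s$, and $\delta_i\ge0$ for $i<a(m)$ and for $i>s$. Moreover, (5) and (7) give
$$\sum_{i=a(m)}^{d_2(m)}\delta_i\ge0.\tag{8}$$

In an epoch with $\delta_i<0$, replace $v_{im'}$ by $\min\{v_{im'},\hat v_i\}$ for all $m'>m$. This preserves (6), because $\hat v_i=\phi^{(i)}(\hat y_i)\ge\phi^{(i)}(y_{im'})$. The later messages lose weak shares totaling at most $-\delta_i$.

In an epoch with $\delta_i>0$, the additional weak share $\delta_i$ can be divided among the later messages in any way. This only raises the entries $v_{im'}$, so it also preserves (6).

All losses occur in epochs $i\le s$. By (8), the gains in epochs $s,\dots,d_2(m)$ are at least the total loss. A message $m'$ that loses share inside its window has $a(m')\le s$ and $d_2(m')\ge d_2(m)$, so its window contains all of these epochs. We repay each such loss from these gains, which restores (5). Induction on $m$ completes the proof. ■

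### C. The Coding Scheme

We give each message its own layer, with message 1 on top. The weak user decodes the messages in this order. The strong user may need them in a different order, so we hash each message down to a rate at which the strong user can remove its layer at once.

**Lemma 3** *In each epoch, take a Markov chain $U_{i1}\to\dots\to U_{iM}=X$, with $U_{i0}$ constant. For finite alphabets, let these variables be finite-valued. For the Gaussian channel, let them be the partial sums of independent centered Gaussians, with the vector of total powers in $\mathcal P$. Then $B$ is achievable if*
$$\sum_{i=a(m)}^{d_k(m)}\ell_i\,I(U_{im};Y_k|U_{i,m-1})\ge B_m\qquad\text{whenever } d_k(m)<\infty.\tag{9}$$

**Proof:** Let $r_{kim}=I(U_{im};Y_k|U_{i,m-1})$, so that $r_{2im}\le r_{1im}$. Fix $\delta>0$.

For each epoch, draw an independent superposition codebook from the given chain. In layer $m$, each codeword of the previous layer has $2^{n\ell_i(r_{1im}-2\delta)^+}$ children if $i\ge a(m)$, and one child otherwise. The index of the transmitted child is a uniformly random hash of $W_m$, drawn independently for each $(i,m)$.

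In the Gaussian case, we first lower the variances slightly. If a codeword exceeds the original power of its epoch, we send zeros and count an error. This event has vanishing probability, so it suffices to analyze the unmodified code.

Suppose that user $k$ knows the indices of layers $1,\dots,m-1$ in epoch $i$. Call an index of layer $m$ *plausible* if the information density of its codeword with the output, conditioned on the parent codeword, exceeds $n\ell_i(r_{kim}-\delta)$. The true index is plausible with probability tending to one. By Markov's inequality, any other given index is plausible with probability at most $2^{-n\ell_i(r_{kim}-\delta)}$.

By the union bound, user 1 can decode all the indices successively at the end of each epoch. User 2 decodes $W_1,W_2,\dots$ in order, so it can compute the indices above layer $m$ when $W_m$ is due. Hence, unless an earlier error has occurred, both users know the indices they need.

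User $k$ decodes $W_m$ as the unique value whose hashes are plausible in every epoch of its window. A wrong value passes in epoch $i$ only if its hash equals the true index or is another plausible index. Since $r_{kim}\le r_{1im}$, this has probability at most $2\cdot2^{-n\ell_i(r_{kim}-2\delta)}$. Given the messages, these events are independent across epochs.

By (9) and the union bound, the error probability vanishes for messages of $n(B_m-3\delta\sum_i\ell_i)^+$ bits. We let $\delta$ and the reduction in the variances tend to zero. ■

### D. The Region and the Minimum Delay

**Theorem 1** *Consider two users, with the deadlines normalized and the messages ordered as above. For the Gaussian channel, the following are equivalent.*

*(a) $B$ is achievable.*

*(b) There are powers $z_{i0}\ge z_{i1}\ge\dots\ge z_{iM}=0$, with $(z_{i0})_i\in\mathcal P$, such that*
$$\sum_{i=a(m)}^{d_k(m)}\ell_i\Big[\psi_k^{(i)}(z_{i,m-1})-\psi_k^{(i)}(z_{im})\Big]\ge B_m\qquad\text{whenever } d_k(m)<\infty.$$

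*(c) There are $P\in\mathcal P$ and a profile satisfying (4)–(6) and $v_{i0}\le\psi_2^{(i)}(P_i)$ for all $i$. These constraints are jointly convex in $(B,P,y,v)$.*

*For a finite-alphabet degraded channel, the achievable set is the closure of the set of $B$ satisfying (9) for some finite-valued Markov chains.*

**Proof:** Consider the Gaussian channel. Assume (a), and let $P_i$ be the expected power in epoch $i$. Then $P\in\mathcal P$ by convexity. Lemma 1 and (3) give (c) with $B-o(1)$ in place of $B$. All variables are bounded, so a limit point gives (c).

Assume (c). Raise $y_{i0}$ to $\psi_1^{(i)}(P_i)$ and $v_{i0}$ to $\psi_2^{(i)}(P_i)$, and apply Lemma 2. Define $z_{im}$ by $\psi_1^{(i)}(z_{im})=y_{im}$, and lower $z_{iM}$ to zero. This gives (b). Lemma 3, with layer variances $z_{i,m-1}-z_{im}$, shows that (b) implies (a).

For finite alphabets, only the converse remains. Take the variables of Lemma 1, and let $\phi^{(i)}$ linearly interpolate the points
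$$\big(I(X;Y_1|U_{im}),\ I(X;Y_2|U_{im})\big),\qquad m=0,\dots,M.$$
The last point is $(0,0)$. By (1) and degradedness, $\phi^{(i)}$ is well defined, nondecreasing and 1-Lipschitz. Lemma 2 therefore gives a profile that lies on the graphs of these functions and satisfies (4) and (5) for $(B-o(1))^+$.

It remains to realize this profile by a Markov chain. Let $\Theta$ be uniform on $[0,1)$ and independent of everything else. For $0\le u\le M$, put $U(u)=(\Theta,U_{i,\lfloor u+\Theta\rfloor})$. As $u$ increases, the pair $\big(I(X;Y_1|U(u)),I(X;Y_2|U(u))\big)$ traces the graph of $\phi^{(i)}$. Also, $U(u)$ is a function of $U(u')$ for $u\le u'$. We need only finitely many values of $u$, so $\Theta$ can be quantized without loss. Taking $X$ as the last variable gives (9). ■

We now return to the delay criterion of [4]. Consider finitely many flows on the Gaussian channel, of total size $nB_{\rm tot}+o(n)$. Each flow has an arrival time and is wanted by one or both users. All data must be delivered by a given finite horizon, which we assume is feasible.

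A code fixes a decoding time for each bit at each of its destinations, and all decisions must be correct with probability tending to one. Let $D_k$ be the sum of the waiting times of user $k$'s bits, divided by $n^2$. For weights $\mu_1,\mu_2\ge0$, let $D^*$ be the infimum of $\limsup(\mu_1D_1+\mu_2D_2)$ over all such sequences of codes.

Take epochs of length at most $\Delta$ whose boundaries include all arrival times. Split each flow into one message for each choice of deadlines at its destinations, and treat the sizes of these messages as variables. The weighted delay is linear in these sizes. Let $D_\Delta$ be its minimum subject to Theorem 1(c), which is a convex program.

**Corollary 1** *The minimum delay satisfies $D_\Delta-\Delta(\mu_1+\mu_2)B_{\rm tot}\le D^*\le D_\Delta$.*

**Proof:** The upper bound is the achievability part of Theorem 1. For the lower bound, take any sequence of codes and postpone each decoding time to the end of its epoch. This adds at most $\Delta(\mu_1+\mu_2)B_{\rm tot}$ to the limiting cost. Group the bits by flow and deadlines, pass to a subsequence on which the normalized group sizes converge, and apply the converse part of Theorem 1. ■

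If all flows are private, then user 2's layers in Theorem 1(b) all lie above user 1's layers. Each epoch then supplies an ordinary rate pair from the capacity region. Hence no code improves on the optimal schedule of [4], in agreement with [10]. Section VI shows that scheduling can be strictly suboptimal for common data.

## IV. Streaming to K Users

We now consider $K$ users of a time-invariant Gaussian channel. The energy used in the first $t$ channel uses may not exceed $E(t)$, where $E(t)/t\to P$. The transmitter holds an infinite stream of independent uniform bits, and user $k$ plays it at rate $\rho_k$. Since a stronger user can simulate a weaker one, we assume $\rho_1\ge\dots\ge\rho_K>0$. Let $\tau_k=1/\rho_k$.

The rates are *supported* if, for every $\epsilon>0$, there are a code and a start-up delay $d$ with the following property. With probability at least $1-\epsilon$, for all $k$ and $x$, user $k$ correctly decodes bit $x$ by time $d+\tau_kx$.

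Set $z_0=0$, and define $z_1,\dots,z_K$ recursively by
$$\tau_k\psi_k(z_k)=1+\sum_{j<k}(\tau_{j+1}-\tau_j)\,\psi_k(z_j).\tag{10}$$
Summation by parts gives the equivalent form
$$\sum_{j\le k}\tau_j\big[\psi_k(z_j)-\psi_k(z_{j-1})\big]=1.\tag{11}$$
The increments of $\psi_k$ are at most those of $\psi_{k-1}$. Comparing (11) for $k$ and $k-1$ therefore shows, by induction, that $z_k\ge z_{k-1}$.

**Theorem 2** *The rates $(\rho_1,\dots,\rho_K)$ are supported if $P>z_K$, and are not supported if $P<z_K$.*

**Proof:** *Converse.* Fix a code with $\epsilon<1/K$. Let $J_k(t)=I(X^{\lfloor t\rfloor};Y_k^{\lfloor t\rfloor})$. This function is nondecreasing, and $\limsup J_k(t)/t\le\psi_k(P)$. Choose a sequence $\Lambda\to\infty$ along which all the limits
$$c_k=\lim\frac1{\ln\Lambda}\int_1^\Lambda\frac{J_k(t)}{t^2}\,dt$$
exist. Then $c_K\le\psi_K(P)$.

Let $t_k=\lfloor d+\tau_kx\rfloor$, which depends on $x$. Since $J_j$ is nondecreasing and $O(t)$, comparing the sum with an integral gives
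$$\sum_{x\le\Lambda}\frac{J_j(t_k)}{x^2}=\tau_k\int_1^\Lambda\frac{J_j(t)}{t^2}\,dt+O(1)\qquad\text{for all } j,k.\tag{12}$$

Let $W^x$ denote the first $x$ bits. Fano's inequality gives $H(W^x|Y_k^{t_k})\le1+\epsilon x$, and hence
$$J_k(t_k)\ge x-(1+\epsilon x)+\sum_{j<k}\ \sum_{t_j<t\le t_{j+1}}I(X_t;Y_{kt}|Y_k^{t-1},W^x).\tag{13}$$
Let $y\mapsto\alpha_{jk}y+\beta_{jk}$ be the tangent of $\phi_{jk}$ at $c_j$, so that $0<\alpha_{jk}\le1$. By (2), (3) and convexity, each term of the inner sum is at least
$$\alpha_{jk}\,I(X_t;Y_{jt}|Y_j^{t-1},W^x)+\beta_{jk}.$$

User $j$ has already decoded $W^x$ at time $t_j$. Thus, by (1) and Fano's inequality,
$$\sum_{t_j<t\le t_{j+1}}I(X_t;Y_{jt}|Y_j^{t-1},W^x)\ge J_j(t_{j+1})-J_j(t_j)-(1+\epsilon x).$$
Substituting in (13), we obtain
$$J_k(t_k)\ge x-K(1+\epsilon x)+\sum_{j<k}\Big(\alpha_{jk}\big[J_j(t_{j+1})-J_j(t_j)\big]+\beta_{jk}(t_{j+1}-t_j)\Big).$$

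Divide by $x^2\ln\Lambda$, sum over $x\le\Lambda$, and use (12). In the limit,
$$\tau_kc_k\ge1-K\epsilon+\sum_{j<k}(\tau_{j+1}-\tau_j)\,\phi_{jk}(c_j).$$
Put $\zeta_j=\psi_j^{-1}(c_j)$, so that $\phi_{jk}(c_j)=\psi_k(\zeta_j)$. The coefficients $\tau_{j+1}-\tau_j$ are nonnegative. By induction, $\zeta_k$ is at least the $k$th term of the recursion (10) with $1$ replaced by $1-K\epsilon$. Since $P\ge\zeta_K$, letting $\epsilon\to0$ gives $P\ge z_K$.

*Achievability.* For $\gamma>1$, let $\tau_j'=\tau_j/\gamma^{K+1}$, and let $z_j'$ solve (10) for $\tau'$. By continuity, we can choose $\gamma$ so that $\gamma^2z_K'<P$. The integers $e_j=\lfloor\log_\gamma\tau_j'\rfloor+j$ are strictly increasing, and
$$\tau_j'<\gamma^{e_j}\le\tau_j/\gamma.$$

Let block $q$ consist of the channel uses in $(\gamma^{q-1},\gamma^q]$. Cut the stream into consecutive segments $q=q_0,q_0+1,\dots$ of $b_q=\gamma^q-\gamma^{q-1}$ bits. Encode segment $q$ with $K$ independent Gaussian codebooks. Its $j$th codeword has power $z_j'-z_{j-1}'$ and is sent as layer $j$ of block $q+e_j$. The transmitter sends the sum of the layers.

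User $k$ decodes segment $q$ at the end of block $q+e_k$, using blocks $q+e_1,\dots,q+e_k$. In block $q+e_j$, the layers with indices greater than $j$ carry earlier segments, which this user has decoded and can subtract. The layers with smaller indices act as independent Gaussian noise of power $z_{j-1}'$. The mutual information collected is therefore
$$b_q\sum_{j\le k}\gamma^{e_j}\big[\psi_k(z_j')-\psi_k(z_{j-1}')\big].$$
By (11), this is at least $(1+\kappa)b_q$ for some fixed $\kappa>0$. Threshold decoding and Chebyshev's inequality show that a first error occurs at segment $q$ with probability $O(1/b_q)$.

If the average power in block $q$ would exceed $\gamma z_K'$, we send zeros and count an error. This also has probability $O(1/b_q)$. The energy used up to time $t$ is then at most $\gamma^2z_K't$, and none is used before block $q_0+e_1$.

For large $q_0$, energy causality holds and the error probabilities sum to less than $\epsilon$. Some deterministic choice of the codebooks does at least as well. Finally, a bit $x$ in segment $q$ is decoded by time
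$$\gamma^{q+e_k}\le\tau_k\gamma^{q-1}\le\tau_k(x+\gamma^{q_0-1}),$$
as required. ■

For two users, (10) becomes
$$\psi_2(z_2)=\rho_2+\Big(1-\frac{\rho_2}{\rho_1}\Big)\phi_{12}(\rho_1).\tag{14}$$
Sending the stream separately to the two users would replace the last term by $\phi_{12}(\rho_1)$. Meeting the demands at just one decoding time would replace it by $\phi_{12}(\rho_1-\rho_2)$. If $\sigma_1<\sigma_2$ and $\rho_1>\rho_2$, then strict convexity places (14) strictly between these two values.

## V. Many Users with Arbitrary Deadlines

In index coding [18], a sender has a tuple $W$ of independent uniform messages, with sizes proportional to $n$. Receiver $k\in\{1,\dots,K\}$ knows a subtuple $S_k$ and wants a disjoint subtuple $V_k$. A rate $c$ is feasible if a noiseless broadcast of $nc+o(n)$ bits lets all receivers decode with vanishing error probability. No general formula for the smallest feasible rate is known.

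Our users start with no side information, and a stronger user hears everything that a weaker one hears. Nevertheless, arrival times and deadlines can create any pattern of side information.

**Theorem 3** *For every index coding instance with $K$ receivers and every $c>0$, there is a deadline problem with $K+2$ users and at most $4K+2$ epochs whose size vector is achievable if and only if $c$ is feasible. In each epoch, the channel is a noiseless binary link heard by an initial segment of the users.*

**Proof:** Number the users $0,\dots,K+1$. Let $ns_k$ and $nw$ be the sizes of $S_k$ and $W$. Add independent messages $F_k$ of size $nc$ and $G_k$ of size $ns_k$, which we call keys. The epochs are listed below in time order, and epochs of length zero are omitted. Each epoch is named by its transmitted word.

| Epoch | Length $\ell$ | Heard by users | Arrives at its start | Due at its end |
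|---|---|---|---|---|
| $X$ | $c$ | $0$ | $W$ | nothing |
| $A_k$, for $k=1,\dots,K$ | $c$ | $0,\dots,k$ | $F_k$ | $F_k$ at user $0$ |
| $X'$ | $w$ | $0$ | nothing | $W$ at user $0$ |
| $L_k$, for $k=1,\dots,K$ | $s_k$ | $0,\dots,k$ | $G_k$ | $G_k$ at user $0$ |
| $R_k$ | $s_k$ | all | nothing | $G_k$ at user $K+1$, $S_k$ at user $k$ |
| $R_k'$ | $c$ | all | nothing | $F_k$ at user $K+1$, $V_k$ at user $k$ |

The last two rows alternate as $R_1,R_1',R_2,R_2',\dots,R_K,R_K'$.

Given an index code, let $X$ be its broadcast, and send
$$A_k=X\oplus F_k,\qquad X'=W,\qquad L_k=S_k\oplus G_k,\qquad R_k=G_k,\qquad R_k'=F_k.$$
This meets all the deadlines.

Conversely, take any sequence of codes that meets the deadlines. We write $\approx$ for equality up to $o(n)$. We say that $U$ *determines* $V$ if $H(V|U)\approx0$.

The tuple $(X,A_{<k})$ is a function of $(W,F_{<k})$, which is independent of $F_k$. Together with the $nc$ bits of $A_k$, it determines $F_k$. Therefore,
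$$H(A_k|W,F_{<k})\approx nc,\qquad H(A_k|X,A_{<k},F_k)\approx0.$$
In particular, $(X,F)$ determines all the $A_k$. In the same way, $H(L_k|W,F,G_{<k})\approx ns_k$. The chain rule now gives
$$I(A_{\ge k};W,F_{<k})\approx0,\qquad I(L_{>k};W,F,G_{\le k})\approx0.\tag{15}$$

At each of its deadlines, user $K+1$ has decoded as many key bits as it has heard bits. Hence those keys determine the words it has heard. Let $Z=(A_{\ge k},F_{<k},G_{\le k})$. It follows that $(Z,L_{\ge k})$ determines everything user $k$ has heard after $R_k$, and $(Z,L_{\ge k},F_k)$ does so after $R_k'$.

The tuple $(W,Z,L_k,F_k)$ is a function of $(W,F,G_{\le k})$. By the second relation in (15), we may therefore drop $L_{>k}$:
$$H(S_k|Z,L_k)\approx0,\qquad H(V_k|Z,L_k,F_k)\approx0.\tag{16}$$

The first relation in (15), and the independence of $G$ from $(W,F)$, give $I(Z;W)\approx0$. Then (16) gives $I(S_k;L_k|Z)\approx ns_k$. Since $L_k$ has only $ns_k$ bits, $(Z,S_k)$ determines $L_k$. By (16) again, $(X,F,G,S_k)$ determines $V_k$. The keys are independent of $(W,X)$, so
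$$H(V_k|X,S_k)\le n\epsilon_n,\qquad\text{where } \epsilon_n\to0.$$

By Markov's inequality, with probability tending to one, $V_k$ lies in a list of size $2^{n\sqrt{\epsilon_n}}$ computed from $(X,S_k)$. A random hash of $V_k$ with $n\sqrt{\epsilon_n}+\sqrt n$ bits identifies it within this list. Appending these $K$ hashes to $X$ gives an index code of rate $c$. ■

## VI. Numerical Results

We take $\sigma_1^2=1$, $\sigma_2^2=5$, and a power limit of $15$ in every epoch. The single-user capacities are $2$ and $1$, and $\phi(y)=\phi_{12}(y)=\frac12\log\frac{4+4^y}{5}$.

First, both users want a file of size $2$, and the strong user must have it by time $1$, the earliest time possible. A scheduling policy, which discards undecoded signals, gives the weak user nothing until time $1$ and then sends the file again. Its best delays are $(D_1,D_2)=(1,4)$.

Now allow any code, and suppose that the weak user has decoded an amount $x>0$ by time $t\ge1$. Apply Theorem 1(b) to these bits and the remaining ones. This gives $t\ge t(x)$, where
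$$t(x)=x+\phi(2-x).$$
Since $t(x)>1$, no time $t<1$ is possible either. Hence
$$D_2\ge\int_0^2t(x)\,dx\simeq2.79.$$

This bound is approached together with $D_1=1$. Divide $[0,1]$ into $L$ equal epochs. In each epoch, send fresh data in $L$ layers, each of rate $2/L$ at the strong user. On the $j$th layers from the top, the weak user lacks a total of exactly $t(2j/L)-t(2(j-1)/L)$. Supply these amounts in order after time $1$, and let $L\to\infty$. Theorem 1(b) shows that this is achievable. Thus, coding across time lowers the weak user's delay from $4$ to $2.79$, at no cost to the strong user.

Next, consider streaming over the same channel, with harvesting rate $15$ and $\rho_1=1.5$. By (14), the supremum of the supported rates $\rho_2$ is about $0.636$. Two separate streams give only $0.368$. The capacity region at a single decoding time would suggest $0.792$, which no streaming code attains.

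## VII. Conclusion

We found the asymptotic time-rate region of two-user Gaussian and finite-alphabet degraded broadcast channels, for arbitrary arrival times and deadlines known in advance. For the Gaussian channel with energy harvesting, this gives the minimum finite-horizon delay over all codes with fixed decoding times. We also found the minimum harvesting rate for constant-rate streaming to any number of Gaussian users, and showed that the many-user problem on time-varying degraded channels contains index coding. Arbitrary deadlines for three Gaussian users, and for two users whose ordering changes over time, remain open.
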